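\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{hypothesis}{Hypothesis H}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}

\title{On the Approximability of Bisimulation Metrics\\ for Robust Markov Decision Processes}
\author{Claude}
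\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisimulation metrics bound what is lost by merging states of a Markov decision process (MDP). In a robust MDP (RMDP) the transition probabilities are uncertain, and the corresponding metric compares uncertainty sets in the Hausdorff--Kantorovich distance. Metrics of MDPs and values of $(s,a)$-rectangular polytopic RMDPs are both known to be computable in polynomial time. We determine how accurately the metric of such an RMDP can be computed in polynomial time. Let $n$ be the number of states, let rewards lie in $[0,1]$, and fix the discount factor $\gamma$ and the number of actions.
(1) For polytopes in halfspace representation, the best additive error is $\Theta(\gamma^{(\log^* n)/2})$, unless $\PT=\NP$.
(2) For interval, $L_\infty$ and $L_1$ uncertainty sets, it is $\Theta(\gamma^{\log^* n})$, unless SAT has randomized subexponential-time algorithms.
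In both cases we give a polynomial-time approximation scheme whose dependence on the precision is a tower of exponentials. Under the same assumptions, the height of the tower is optimal up to an additive constant.
(3) The exact threshold problem is $\NP$-complete for all four classes, even with a single uncertain distribution. It is in $\PT$ for polytopes given by their vertices, and for interval sets in which one successor can absorb all the slack.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) that is too large to solve is often simplified by merging states. \emph{Bisimulation metrics}~\cite{FPP04} tell us which merges are safe, because the distance between two states bounds the difference between their optimal values. If the transition probabilities were estimated from data, however, the model at hand is a \emph{robust MDP} (RMDP)~\cite{Iye05,NE05}. It assigns a set of distributions to each state-action pair and evaluates a policy against the worst of them.

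Suilen and P\'erez~\cite{SP26a} connected the two notions. They proved that the bisimulation metric of an MDP is the robust value of an RMDP on pairs of states, whose uncertainty sets are polytopes given by halfspaces. Such values, and therefore such metrics, have since been shown to be computable in polynomial time~\cite{SP26b}. This leaves the question of how to compare the states of an RMDP itself.

There is a canonical metric for this purpose, the least one for which the robust Bellman backups preserve Lipschitz functions (Proposition~\ref{prop:canonical}). We show that its complexity is unusual. For a fixed discount factor $\gamma$ and a fixed number of actions, any constant number of its digits can be computed in polynomial time, but hardly more. Under standard assumptions, the number of computable digits in base $1/\gamma$ is, up to an additive constant, $\log^* n$ for interval uncertainty and $\frac12\log^* n$ for general polytopes.

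\paragraph{Contributions.}
We consider $(s,a)$-rectangular RMDPs with $n$ states and rewards in $[0,1]$. Table~\ref{tab:results} summarizes the results, and Theorem~\ref{thm:main} is the main statement.
\begin{enumerate}
\item The threshold problem for the metric is in $\NP$ (Theorem~\ref{thm:np}). The metric is computable exactly in polynomial time for polytopes in vertex representation. The same holds for interval sets with a \emph{slack successor}, although these can have exponentially many vertices (Theorem~\ref{thm:easy}).
\item For fixed $\gamma$ and a fixed number of actions, we give an approximation scheme (Theorem~\ref{thm:scheme}). For additive error $\gamma^k$, its running time is a fixed polynomial times a tower of exponentials. The tower has height $2k+O(1)$ for polytopes in halfspace representation, and $k+O(1)$ for interval, $L_\infty$ and $L_1$ sets.
\item We prove matching lower bounds with one action. For halfspace representations it is $\NP$-hard to distinguish distance $\Omega(\gamma^{(\log^* n)/2})$ from distance zero (Theorem~\ref{thm:hard-poly}). For the other three classes, one uncertain distribution makes the threshold problem $\NP$-hard (Theorem~\ref{thm:npc}). It also rules out error $o(\gamma^{\log^* n})$ in polynomial time, unless SAT has randomized subexponential-time algorithms (Theorem~\ref{thm:hard-interval}).
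\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Uncertainty sets & Threshold problem & Best polynomial-time error\\
\midrule
Polytopes given by vertices & in $\PT$ & $0$\\
Intervals with a slack successor & in $\PT$ & $0$\\
Intervals, $L_\infty$-balls, $L_1$-balls & $\NP$-complete & $\Theta(\gamma^{\log^* n})$\\
Polytopes given by halfspaces & $\NP$-complete & $\Theta(\gamma^{(\log^* n)/2})$\\
\bottomrule
\end{tabular}
\caption{Results for fixed $\gamma$ and a fixed number of actions. The lower bound on the error assumes Hypothesis~H (Section~\ref{sec:metric}) in the third row and $\PT\neq\NP$ in the fourth.}
\label{tab:results}
\end{table}

\subsection*{Related Work}

Combining the Hausdorff and Kantorovich distances is a standard way to handle nondeterminism and probability together. It has been used for probabilistic automata~\cite{DCPP06}, games~\cite{dAMRS08} and convex sets of distributions~\cite{Mio14}. A directed version has been used for specifications with constraints on the probabilities~\cite{DFLL14}. Our metric is the instance of this construction for RMDPs, and we claim no novelty for the definition. The complexity results in~\cite{BBLMTB21,CdAMR08,CBW12} concern models whose distributions are listed explicitly. For interval MDPs, exact bisimulation \emph{relations} have been studied~\cite{HHK14}. The cooperative variant, which mixes different actions, is $\mathsf{coNP}$-complete~\cite{HHSSTW16}, and the alternating variant is in $\PT$~\cite{HTHHE17}. Hausdorff distances between polytopes in normed spaces are known to be $\NP$-hard to compute~\cite{Kon14}. We know of no earlier approximation scheme or approximation threshold for the metric of an RMDP.

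Approximating a behavioural distance by truncating at a finite depth is classical~\cite{BW06}. Our lower bounds encode large alphabets in shallow systems. This idea is due to Frick and Grohe~\cite{FG04}, who used it to prove non-elementary lower bounds for model checking. We need a quantitative version in which the total loss, apart from discounting, is a constant factor. We obtain it from the polynomial designs of Nisan and Wigderson~\cite{NW94}. The gaps come from the PCP theorems of H\aa stad~\cite{Has01} and Khot~\cite{Kho06}. Storing auxiliary variables in equivalent copies of a state also appears in~\cite[Theorem~9]{SP26b}. An approximation threshold involving $\log^* n$ is known for the asymmetric $k$-center problem~\cite{CGHKKKN05}, where it concerns the approximation ratio.

\section{Background}

For a finite set $X$, let $\cD(X)$ be the set of distributions over $X$, and let $\delta_x$ be the point mass at $x$. The total variation distance is $\TV(p,q)=\frac12\|p-q\|_1=\max_{B\subseteq X}(p(B)-q(B))$. We put $\tow(i)=1$ for integers $i\le 0$ and $\tow(i+1)=2^{\tow(i)}$ for $i\geq 0$. The iterated logarithm $\log^* n$ is the least $i\ge0$ with $\tow(i)\ge n$. Thus $\tow(\log^* n-1)\le n$.

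\subsection{Robust Markov Decision Processes}

\begin{definition}[RMDP]
An \emph{RMDP} is a tuple $\cM=(S,A,\cU,R,\gamma)$ with finite sets $S$ of states and $A$ of actions, rewards $R\colon S\times A\to[0,1]$, a discount factor $\gamma\in(0,1)$, and a nonempty convex polytope $\cU_{s,a}\subseteq\cD(S)$ for every $s\in S$ and $a\in A$.
\end{definition}

All our RMDPs are therefore $(s,a)$-rectangular. The optimal robust value $\underline V^*$ is the unique solution of
\[
\underline V^*(s)=\max_{a\in A}\Big(R(s,a)+\gamma\min_{p\in\cU_{s,a}}p\cdot\underline V^*\Big),
\]
and a memoryless deterministic policy attains it~\cite{Iye05}. An RMDP with one action in which every uncertainty set is a single distribution is a \emph{Markov chain}.

All input numbers are rationals in binary. We write $n=|S|$ and let $L$ be the length of the input. We use the four classes of~\cite{SP26a}:
\begin{itemize}
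\item in a \emph{polytopic RMDP}, each $\cU_{s,a}$ is given by linear inequalities;
\item in an \emph{interval MDP}, each $\cU_{s,a}$ has the form $\{p\in\cD(S)\mid l\le p\le u\}$ with $l,u\in[0,1]^S$;
\item in an \emph{$L_\infty$-RMDP} or an \emph{$L_1$-RMDP}, each $\cU_{s,a}$ consists of all $p\in\cD(S)$ within a given radius of a given distribution, in the respective norm.
\end{itemize}
The radius may depend on $(s,a)$ and may be zero. Every $L_\infty$-RMDP is an interval MDP. An RMDP is in \emph{vertex representation} if each $\cU_{s,a}$ is given as the convex hull of a list of distributions.

\subsection{The Kantorovich Distance}

For a cost function $c\colon X\times Y\to\bR$, let $K_c(p,q)$ be the least expected cost of a coupling of $p\in\cD(X)$ and $q\in\cD(Y)$. This is the value of a linear program (LP). It is jointly convex in $(p,q)$ and monotone in $c$, and $|K_c-K_{c'}|\le\|c-c'\|_\infty$.

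If $d$ is a pseudometric on $X$, then $K_d$ is a pseudometric on $\cD(X)$. Let $\Lip(d)$ be the set of functions $f$ with $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. Kantorovich--Rubinstein duality states that
\begin{equation}\label{eq:dual}
K_d(p,q)=\max_{f\in\Lip(d)}(p-q)\cdot f .
\end{equation}
The least probability with which a coupling picks two different points is $\TV(p,q)$. Hence, if $p$ and $q$ are supported on a set whose distinct points have distances in $[\lambda',\lambda]$, then
\begin{equation}\label{eq:tv}
\lambda'\,\TV(p,q)\le K_d(p,q)\le\lambda\,\TV(p,q).
\end{equation}
For polytopes $U,U'$ of distributions, the \emph{Hausdorff--Kantorovich distance} is
\[
H_c(U,U')=\max\Big\{\max_{p\in U}\min_{q\in U'}K_c(p,q),\ \max_{q\in U'}\min_{p\in U}K_c(p,q)\Big\}.
\]
It is a pseudometric whenever $c$ is.

\section{Bisimulation Metrics for Robust MDPs}\label{sec:metric}

\begin{definition}[Robust bisimulation metric]
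For $c\colon S\times S\to\bR$, let
\[
\fF(c)(s,t)=\max_{a\in A}\Big((1-\gamma)|R(s,a)-R(t,a)|+\gamma H_c(\cU_{s,a},\cU_{t,a})\Big).
\]
The \emph{robust bisimulation metric} $d^*$ is the unique fixed point of $\fF$.
\end{definition}

The operator $\fF$ is a monotone $\gamma$-contraction, and it maps pseudometrics bounded by $1$ to pseudometrics bounded by $1$. So $d^*$ exists and is such a pseudometric. For an ordinary MDP it is the metric of~\cite{FPP04,SP26a}.

If no transition leaves a set of states, then by uniqueness the distances within that set do not depend on the rest of the RMDP. We can therefore compare states of different RMDPs in their disjoint union, and we can add new states to an RMDP without changing the old distances.

The following consequence of duality explains why $d^*$ is the natural metric; compare~\cite{dAMRS08,Mio14}. The \emph{pessimistic backup} for action $a$ maps $f\in\bR^S$ to the function $s\mapsto(1-\gamma)R(s,a)+\gamma\min_{p\in\cU_{s,a}}p\cdot f$. The \emph{optimistic backup} uses a maximum instead.

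\begin{proposition}\label{prop:canonical}
The metric $d^*$ is the least pseudometric $d$ such that all pessimistic and optimistic backups map $\Lip(d)$ into itself. In particular, $(1-\gamma)|\underline V^*(s)-\underline V^*(t)|\le d^*(s,t)$.
\end{proposition}

\begin{proof}
For polytopes $U,U'$, put $\Delta(f)=\max_{p\in U}p\cdot f-\max_{q\in U'}q\cdot f$. By~\eqref{eq:dual} and the minimax theorem, $H_d(U,U')=\max_{f\in\Lip(d)}|\Delta(f)|$. The corresponding difference of minima is $-\Delta(-f)$. So the two kinds of backup together attain both $H_d(U,U')$ and $-H_d(U,U')$.

It follows that $\fF(d)(s,t)$ is the largest absolute difference between $s$ and $t$ after one backup of a function in $\Lip(d)$. The backups thus preserve $\Lip(d)$ if and only if $\fF(d)\le d$. This holds for $d^*$, and by monotonicity it implies $d^*\le d$.

Finally, $(1-\gamma)\underline V^*$ is the limit of functions obtained from $0$ by pessimistic backups and pointwise maxima. It therefore lies in $\Lip(d^*)$.
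\end{proof}

\begin{problem}[Threshold problem]\label{prob:threshold}
Given an RMDP, two states $s,t$ and a rational $\kappa$, is $d^*(s,t)\ge\kappa$?
\end{problem}

An algorithm has \emph{error} $\varepsilon$ if its output differs from $d^*(s,t)$ by at most $\varepsilon$. One of our lower bounds uses the following assumption from~\cite{Kho06}, which is implied by the randomized exponential time hypothesis.

\begin{hypothesis}
There is a $\xi>0$ such that no bounded-error randomized algorithm decides satisfiability of formulas $\varphi$ in time $2^{O(|\varphi|^\xi)}$.
\end{hypothesis}

\begin{theorem}[Approximation thresholds]\label{thm:main}
Fix a rational $\gamma\in(0,1)$ and the number of actions. Let $h=2$ for polytopic RMDPs, and let $h=1$ for interval MDPs, $L_\infty$-RMDPs or $L_1$-RMDPs. There are constants $c,C>0$ and $k_0\in\mathbb N$ such that the following hold.
\begin{enumerate}
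\item Error $C\gamma^{(\log^* n)/h}$ is achievable in polynomial time, but error $c\gamma^{(\log^* n)/h}$ is not.
\item With $k$ as part of the input, error $\gamma^k$ is achievable in time $\tow(hk+k_0)\,L^{O(1)}$, but not in time $\tow(hk-k_0)\,L^{O(1)}$.
\end{enumerate}
The algorithms are deterministic and unconditional. The impossibility claims assume $\PT\ne\NP$ for $h=2$ and Hypothesis~H for $h=1$.
\end{theorem}

The proof is completed in Section~\ref{sec:together}.

\section{Exact Computation}

We first extend the product construction of~\cite[Theorem~5.6]{SP26a}. The agent now chooses one of the two distributions, and nature chooses the other one together with a coupling.

\begin{theorem}\label{thm:np}
Problem~\ref{prob:threshold} is in $\NP$ for all four classes, even if $\gamma$ and $A$ are part of the input.
\end{theorem}

\begin{proof}
Define an RMDP on $S\times S$ with state-dependent action sets. At $(s,t)$ there is one action for each $a\in A$ and each vertex $p$ of $\cU_{s,a}$. Its reward is $(1-\gamma)|R(s,a)-R(t,a)|$. Its uncertainty set consists of the distributions on $S\times S$ with first marginal $p$ and second marginal in $\cU_{t,a}$. There are symmetric actions for the vertices of $\cU_{t,a}$.

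The map $p\mapsto\min_{q\in\cU_{t,a}}K_c(p,q)$ is convex, so its maximum over $\cU_{s,a}$ is attained at a vertex. Hence the robust Bellman operator of this product is $\fF$, and its optimal robust value is $d^*$.

The product may have exponentially many actions, but vertices have polynomial bit length. We can therefore guess a memoryless deterministic policy. The uncertainty sets it selects have descriptions of polynomial size, so its robust value is computable in polynomial time~\cite[Lemma~4.2]{SP26a}. For $L_1$-balls, these descriptions use auxiliary variables as in~\cite[Appendix~A]{SP26a}. The verifier only needs to check that each guessed distribution lies in its uncertainty set, since allowing non-vertices does not change the Bellman operator.
\end{proof}

An interval set $\{p\in\cD(S)\mid l\le p\le u\}$ has a \emph{slack successor} $z$ if
\[
l(z)\le1-\sum_{x\ne z}u(x)\qquad\text{and}\qquad u(z)\ge1-\sum_{x\neq z}l(x).
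\]
In words, all other probabilities vary independently and $z$ receives the remainder.

\begin{theorem}\label{thm:easy}
The metric $d^*$ is computable exactly in polynomial time, with $\gamma$ and $A$ part of the input, for
\begin{enumerate}
\item RMDPs in vertex representation, and
\item interval MDPs in which every uncertainty set has a slack successor.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow~\cite[Section~3]{SP26b} and use OpenAI's fixed-point theorem, as stated in~\cite[Theorem~10]{SP26b}; see also~\cite{Fea26}. It applies to a $(1-2^{-b})$-contraction of $[-1,1]^N$ in the maximum norm, given by an oracle that evaluates it at dyadic points to any requested precision. It finds the fixed point within $2^{-k}$ in time polynomial in $N$, $b$ and $k$. For fixed $\gamma$, rounded value iteration can replace this theorem.

The operator $\fF$ is such a contraction of $[-1,1]^{S\times S}$. In the product RMDP, fix an optimal policy and a minimizing vertex of each selected uncertainty set. This exhibits $d^*$ as the unique solution of a linear system of polynomial bit length. So $d^*$ can be recovered from polynomially many bits by continued fractions.

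It remains to compute $\max_{p\in U}\min_{q\in U'}K_c(p,q)$ in polynomial time for an arbitrary rational $c$. The other half of $H_c$ is symmetric. In the first case we solve one LP for each listed point of $U$.

In the second case, let $U$ have bounds $l,u$ and slack successor $z$, and let $U'$ have bounds $l',u'$. For $B\subseteq S\setminus\{z\}$, let $p_B$ be the distribution that equals $u$ on $B$ and $l$ on the other states of $S\setminus\{z\}$. These are the vertices of $U$. We must maximize $\psi(B)=\min_{q\in U'}K_c(p_B,q)$.

Put $\chi_y(r)=\max\{l'(y)r,u'(y)r\}$. By LP duality, $\psi(B)$ is the maximum of $p_B\cdot f-\sum_y\chi_y(g(y))$ subject to $f(x)-g(y)\le c(x,y)$ for all $x,y$. Adding $\mu=-f(z)$ to both $f$ and $g$ gives
\[
\psi(B)=\max\Big\{\sum_{x\ne z}p_B(x)f(x)-\mu-\sum_y\chi_y\big(g(y)-\mu\big)\ \Big|\ f(z)=0,\ f(x)-g(y)\le c(x,y)\Big\}.
\]

We now use the lattice argument of Topkis~\cite{Top78}. Take maximizers $(f,g,\mu)$ for $B$ and $(f',g',\mu')$ for $B'$. Their pointwise maximum and minimum are feasible. Use the maximum for $B\cup B'$ and the minimum for $B\cap B'$. The total of the first sums does not decrease, because $u\ge l$ and
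\[
\mathbf 1_{B\cup B'}\max(f,f')+\mathbf 1_{B\cap B'}\min(f,f')\ge\mathbf 1_Bf+\mathbf 1_{B'}f' .
\]
The total $\mu+\mu'$ is unchanged. The two new arguments of each convex function $\chi_y$ lie between the old ones and have the same sum, so the total of the $\chi_y$ terms does not increase. Hence
\[
\psi(B\cup B')+\psi(B\cap B')\ge\psi(B)+\psi(B').
\]
Thus $-\psi$ is submodular. Each of its values is given by an LP, so it can be minimized in polynomial time~\cite{GLS88}.
\end{proof}

\section{An Approximation Scheme}

We replace each state by a rounded description of its first $k$ steps. The number of descriptions does not depend on $n$. It grows by two exponentials per step for general polytopes, and by one for the other classes.

\begin{lemma}[Rounding]\label{lem:round}
Let $\sigma\colon S\to X$ be surjective, let $N=|X|$ and $0<\varepsilon\le 1$, and put $m=\lceil2N/\varepsilon\rceil$. Let $G$ be the set of distributions on $X$ whose entries are multiples of $1/m$. Given an uncertainty set $U$, we can compute in time polynomial in $L$, $|G|$ and the bit length of $\varepsilon$ a subset of $G$ whose convex hull $\widehat U$ is within Hausdorff distance $\varepsilon$, in total variation, of the image $\sigma(U)\subseteq\cD(X)$. The number of possible outputs is at most $2^{(m+1)^N}$. For interval sets and for $L_1$-balls it is at most $(m+1)^{2N}$.
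\end{lemma}

\begin{proof}
We have $|G|\le(m+1)^N$, and every distribution on $X$ is within total variation $N/(2m)$ of $G$.

\emph{Polytopes.} Keep the points of $G$ that are within $\varepsilon$ of $\sigma(U)$. Each test is an LP. Every point of $\sigma(U)$ is within $\varepsilon$ of a kept point. Since $\sigma(U)$ is convex, the hull of the kept points stays within $\varepsilon$ of it.

\emph{Intervals.} The image $\sigma(U)$ is the interval set obtained by summing the bounds over each fibre of $\sigma$ and capping them at $1$. Round these bounds outwards to multiples of $1/m$. The resulting set $\widehat U$ contains $\sigma(U)$, has its vertices in $G$, and is determined by $2N$ grid values. Given $q\in\widehat U$, clip it to the unrounded bounds and then restore total mass $1$ within those bounds. Each step changes $q$ by at most $N/m$ in the $L_1$ norm. So $q$ is within total variation $N/m\le\varepsilon$ of $\sigma(U)$.

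\emph{$L_1$-balls.} Write $U=\{p\mid\TV(p,\mu)\le r\}$ with $r\le1$. Its image is the ball of radius $r$ around $\sigma(\mu)$, because a change in the mass of a fibre can be realized by only adding or only removing mass within it. Round the centre to $G$ and the radius to a multiple of $1/m$. Moving a point of one ball along the segment towards the centre of the other shows that their Hausdorff distance is at most $N/(2m)+1/m\le\varepsilon$. A linear function is maximized over a ball by moving mass from its lowest coordinates to its highest one. So the rounded ball has its vertices in $G$. It is determined by $N+1\le 2N$ grid values.
\end{proof}

\begin{theorem}\label{thm:scheme}
Fix $\gamma$ and $|A|$, and let $h$ be as in Theorem~\ref{thm:main}. Given $k\in\mathbb N$, all distances $d^*(s,t)$ can be computed with error $\gamma^k$ in time $\tow(hk+O(1))\,L^{O(1)}$.
\end{theorem}

\begin{proof}
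We construct a layered RMDP $\widehat\cM$ with disjoint layers $S_0,\dots,S_k$ and surjections $\sigma_j\colon S\to S_j$. The layer $S_0$ consists of one absorbing state with reward $0$.

For $j\ge1$, put $\varepsilon_j=(\gamma/2)^j$ and apply Lemma~\ref{lem:round} with $\sigma_{j-1}$ and $\varepsilon_j$ to every $\cU_{s,a}$. Let $m_j$ be the grid parameter, and round each reward down to a multiple $\widehat R(s,a)$ of $1/m_j$. Define
\[
\sigma_j(s)=\big(\widehat R(s,a),\,\widehat{\cU}_{s,a}\big)_{a\in A}.
\]
Let $S_j$ be the set of tuples that occur. Each tuple is a state of $\widehat\cM$ with the rewards and uncertainty sets that it lists. Its successors lie in $S_{j-1}$.

\emph{Error.} In the disjoint union of $\cM$ and $\widehat\cM$, let $e_j=\max_sd^*(s,\sigma_j(s))$. Then $e_0\le1$. Coupling each state with its image gives $H_{d^*}(\cU_{s,a},\sigma_{j-1}(\cU_{s,a}))\le e_{j-1}$. By~\eqref{eq:tv} and $d^*\le1$, rounding adds at most $\varepsilon_j$. Therefore
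\[
e_j\le(1-\gamma)\varepsilon_j+\gamma(e_{j-1}+\varepsilon_j)=\gamma e_{j-1}+(\gamma/2)^j .
\]
Dividing by $\gamma^j$ and summing gives $e_k\le2\gamma^k$. By the triangle inequality, $d^*(\sigma_k(s),\sigma_k(t))$ is within $4\gamma^k$ of $d^*(s,t)$. Since $\widehat\cM$ is in vertex representation, Theorem~\ref{thm:easy} computes its metric in time polynomial in its size.

\emph{Size.} Let $g(x)=2^{x^2}$. Choose an integer $x_0\ge2/\gamma$ that is large enough in terms of $|A|$, and obtain $x_j$ by applying $g$ to $x_{j-1}$ exactly $h$ times. Then $x_j\ge x_{j-1}^2$, so $x_{j-1}\ge1/\varepsilon_j$.

We claim that $|S_j|\le x_j$. Assume this for $j-1$ and write $x=x_{j-1}$, so that $m_j\le2x^2$. For $h=1$, Lemma~\ref{lem:round} gives
\[
|S_j|\le(2x^2+1)^{(2x+1)|A|}\le g(x).
\]
For $h=2$, it gives
\[
\log_2|S_j|\le|A|\big(\log_2(2x^2+1)+(2x^2+1)^x\big)\le g(x),
\]
and so $|S_j|\le g(g(x))$. This proves the claim. In both cases the grid at level $j$ has at most $x_j$ points. The total running time is therefore polynomial in $L$ and $x_k$.

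Finally, $4g(x)^2\le2^{4x^2}$ for $x\ge1$. So each application of $g$ exponentiates the quantity $4x^2$ at most once, and $x_k\le\tow(hk+O(1))$. The same bound holds for any fixed power of $x_k$. Increasing $k$ by a constant removes the factor $4$ from the error.
\end{proof}

\section{Matching Lower Bounds}

Throughout this section, $\gamma$ is a fixed rational and $\rho=(1-\gamma)/2$. Unless stated otherwise, the constructions have one action, and every new state has reward $0$. Duplicating the action extends them to any fixed number of actions.

\subsection{Many Labels at Small Depth}

Our reductions need many states that the metric can tell apart. We call a set of states \emph{$(\lambda,\eta)$-labels} if the distance between any two distinct ones lies in $[(1-\eta)\lambda,\lambda]$. The labels are \emph{plain} if they belong to a Markov chain with rewards in $[0,\rho]$ and all have the same value. The gap of each reduction will be proportional to $\lambda$.

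\begin{lemma}\label{lem:base}
For $N\ge2$, we can construct $N$ plain $(\gamma\rho/N^2,0)$-labels in time polynomial in $N$.
\end{lemma}

\begin{proof}
Take absorbing states $a_0,\dots,a_{2N-1}$, where $a_i$ has reward $i\rho/(2N)$. Then $d^*(a_i,a_j)=|i-j|\rho/(2N)$. For $0\le i<N$, label $i$ moves uniformly to $\{a_{2i+1}\}\cup\{a_{2j}\mid j\ne i\}$. All labels have the same value. On a line, the coupling that matches points in sorted order is optimal. For two distinct labels it moves mass $2/N$ over distance $\rho/(2N)$. One step of discounting gives $\gamma\rho/N^2$.
\end{proof}

\begin{lemma}\label{lem:labels}
Fix $\eta\in(0,1)$ and $h\in\{1,2\}$. There is a $c>0$ such that, for $N\ge2$, we can construct in time polynomial in $N$ a rational $\lambda\ge c\gamma^{(\log^* N)/h}$ and a polytopic RMDP with $N$ states that are $(\lambda,\eta)$-labels. For $h=1$ the labels are plain.
\end{lemma}

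\begin{proof}
We first describe one step. Let $r\ge4$ be a power of two, and let $X$ be a set of $r^4$ states whose distinct members have distances in $[\lambda',\lambda]$. Identify $X$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $r^2$ elements. The graphs of the polynomials of degree less than $r$ are $r^{2r}\ge2^{4r}$ subsets $X_1,X_2,\dots$ of $X$. Each has $r^2$ elements, and any two share fewer than $r$. The uniform distribution $\mu_i$ on $X_i$ thus satisfies
\begin{equation}\label{eq:design}
\mu_i(X_i)=1\qquad\text{and}\qquad\mu_i(X_j)\le1/r\quad\text{for }j\ne i.
\end{equation}

For $h=1$, add one state with distribution $\mu_i$ for each $i$. By~\eqref{eq:design}, these distributions are at total variation at least $1-1/r$ from each other. There are at least $(2^r)^4$ new states.

For $h=2$, take the first $M$ graphs. For each nonempty $T\subseteq\{1,\dots,M\}$, add a state with uncertainty set
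\[
U_T=\{p\in\cD(X)\mid p(X_j)\le1/r\text{ for all }j\in\{1,\dots,M\}\setminus T\}.
\]
By~\eqref{eq:design}, $\mu_i\in U_T$ for all $i\in T$. If also $i\notin T'$, then the event $X_i$ shows that $\mu_i$ is at total variation at least $1-1/r$ from every point of $U_{T'}$. There are $2^M-1$ new states. As $M$ can be as large as $2^{4r}$, we can obtain $(2^{2^r})^4$ of them.

In both cases,~\eqref{eq:tv} shows that distinct new states have distances in $[\gamma(1-1/r)\lambda',\gamma\lambda]$.

Now fix a power of two $r_0\ge\max\{4,2/\eta\}$. Put $r_{j+1}=2^{r_j}$ if $h=1$, and $r_{j+1}=2^{2^{r_j}}$ if $h=2$. Then $r_j\ge\tow(hj)$. So the least $k$ with $r_k^4\ge N$ satisfies $k\le(\log^* N)/h+1$.

Start with $r_0^4$ labels from Lemma~\ref{lem:base}, whose distance $\lambda_0$ is a constant, and apply the step $k$ times. Keep $r_j^4<N$ states at each level $j<k$, and $N$ states at level $k$. Generate only the states that are kept, and only as many graphs as they require. The construction then takes time polynomial in $N$.

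Since $\prod_j(1-1/r_j)\ge1-2/r_0\ge1-\eta$, the last level consists of $(\lambda_0\gamma^k,\eta)$-labels. For $h=1$ each step preserves equality of values, so the labels are plain.
\end{proof}

\subsection{The Case of Polytopes in Halfspace Representation}

\begin{theorem}\label{thm:hard-poly}
For every fixed $\gamma$ there is a $c>0$ such that it is $\NP$-hard to distinguish $d^*(s,t)\ge c\gamma^{(\log^* n)/2}$ from $d^*(s,t)=0$ in polytopic RMDPs with one action.
\end{theorem}

\begin{proof}
Consider CNF formulas with three literals per clause. By~\cite{Has01}, it is $\NP$-hard to distinguish satisfiable ones from those in which every assignment violates at least a $1/9$ fraction of the clauses. Let the formula have $m$ clauses and $N$ variables. Let variable $i$ occur $3mw_i>0$ times, so that $\sum_iw_i=1$.

Take $(\lambda,1/2)$-labels $z_{i,0},z_{i,1}$ for $1\le i\le N$ from Lemma~\ref{lem:labels} with $h=2$. Add absorbing states $o_{j,0},o_{j,1}$ for $1\le j\le m$. These are at distance $0$ from each other. For $x\in[0,1]^N$ and $y\in[0,1]^m$, define
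\[
p_{x,y}=\frac12\sum_iw_i\big(x_i\delta_{z_{i,1}}+(1-x_i)\delta_{z_{i,0}}\big)+\frac1{2m}\sum_j\big(y_j\delta_{o_{j,1}}+(1-y_j)\delta_{o_{j,0}}\big).
\]
Changing $y$ moves $p_{x,y}$ by Kantorovich distance $0$. By~\eqref{eq:dual}, mass common to two distributions can be ignored. So~\eqref{eq:tv} gives
\begin{equation}\label{eq:assign}
K_{d^*}(p_{x,y},p_{x',y'})\ge\frac\lambda4\sum_iw_i|x_i-x_i'| .
\end{equation}

A literal $\ell$ has value $\ell(x)=x_i$ or $\ell(x)=1-x_i$, according to its sign. Add a state $s$ whose uncertainty set $U$ consists of all $p_{x,y}$. Add a state $t$ whose uncertainty set $U'\subseteq U$ is cut out by
\[
y_j\le1-\ell(x)\ \text{ for each literal $\ell$ of each clause $j$},\qquad\sum_jy_j\ge m/9 .
\]
Both sets are given by polynomially many linear constraints on the probabilities. The set $U'$ is nonempty, as we can set all $x_i$ and $y_j$ to $1/2$. We have $d^*(s,t)=\gamma H_{d^*}(U,U')$.

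Suppose that every assignment violates at least $m/9$ clauses. For Boolean $x$, let $y$ indicate the violated clauses. Then $p_{x,y}\in U'$. By convexity, every $x\in[0,1]^N$ has some $y$ with $p_{x,y}\in U'$. Hence $d^*(s,t)=0$.

Suppose instead that $x^*$ is a satisfying assignment, and let $p_{x,y}\in U'$. In clause $j$, pick a literal that is true under $x^*$, say on variable $i$. Its constraint reads $y_j\le|x_i-x_i^*|$. Summing over the clauses gives
\[
m/9\le\sum_i3mw_i|x_i-x^*_i| .
\]
By~\eqref{eq:assign}, the point $p_{x^*,0}\in U$ is at distance at least $\lambda/108$ from $U'$. So $d^*(s,t)\ge\gamma\lambda/108$. Since $n\ge2N$, this is $\Omega(\gamma^{(\log^* n)/2})$.
\end{proof}

The same proof shows why Theorem~\ref{thm:scheme} bounds the number of actions. Absorbing states with distinct reward vectors in $\{0,1\}^A$ are $(1,0)$-labels. With $O(\log n)$ actions, some constant error is therefore already $\NP$-hard to achieve for polytopic RMDPs.

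\subsection{The Case of Interval, $L_\infty$ and $L_1$ Uncertainty}

By Theorem~\ref{thm:easy}, a reduction to interval MDPs has to exploit the requirement that probabilities sum to one. We use it as a cardinality constraint.

Consider a hypergraph with vertex set $W$ and a multiset $E$ of edges, each containing at most $D$ vertices. For $B\subseteq W$, let $\vol(B)=|B|/|W|$, and let $\ins(B)$ be the fraction of edges contained in $B$. For rationals $\alpha,\theta\in(0,1/2]$, define
\[
\Phi=\min_{B\subseteq W}\Big(\theta\,\vol(B)+\max\{0,\,1-\ins(B)/\alpha\}\Big).
\]
Thus $\Phi$ is small when a small set of vertices contains an $\alpha$ fraction of the edges.

\begin{lemma}\label{lem:hyper}
Suppose we are given such a hypergraph, $\alpha$, $\theta$, and $|W|+2$ plain $(\lambda,\eta)$-labels with $\eta>0$. In each of the classes of interval MDPs, $L_\infty$-RMDPs and $L_1$-RMDPs, we can construct a one-action RMDP with states $s,t$, and rationals $\beta_0$ and $\beta\ge\alpha\gamma^2\lambda/D$, such that
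\[
\big|d^*(s,t)-(\beta_0-\beta\Phi)\big|\le2D\eta\beta .
\]
Every state other than $s$ has a single distribution. The construction takes time polynomial in the size of these data and in $1/(\alpha\eta\lambda)$.
\end{lemma}

\begin{proof}
Call the labels $z_v$ for $v\in W$, $z_+$ and $z_-$. For each edge $e$, add a state $x_e$ that moves to each $z_v$ with $v\in e$ with probability $1/D$, and to $z_+$ otherwise. For each $v\in W\cup\{-\}$, add a state $y_v$ that moves to $z_v$.

The distributions of $x_e$ and $y_v$ are at total variation $c(x_e,y_v)$, where $c(x_e,y_v)=1-1/D$ if $v\in e$, and $c(x_e,y_v)=1$ otherwise. By~\eqref{eq:tv},
\begin{equation}\label{eq:cost}
|d^*(x_e,y_v)-\gamma\lambda\,c(x_e,y_v)|\le\eta\gamma\lambda .
\end{equation}
Define
\[
U=\Big\{p\in\cD(\{x_e\mid e\in E\})\ \Big|\ p\le\frac1{\alpha|E|}\Big\},\qquad
\nu=\frac\theta{|W|}\sum_{v\in W}\delta_{y_v}+(1-\theta)\delta_{y_-}.
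\]
For $p\in U$, let $F(p)$ be the largest mass that a coupling of $p$ and $\nu$ puts on pairs $(x_e,y_v)$ with $v\in e$. Then $K_c(p,\nu)=1-F(p)/D$. Every partial transport extends to a coupling, so the max-flow min-cut theorem gives
\[
F(p)=\min_{B\subseteq W}\big(\theta\,\vol(B)+p(\{x_e\mid e\not\subseteq B\})\big).
\]
For fixed $B$, the minimum of the last term over $p\in U$ is $\max\{0,1-\ins(B)/\alpha\}$. Hence
\begin{equation}\label{eq:flow}
\min_{p\in U}F(p)=\Phi .
\end{equation}

\emph{Intervals.} Give $s$ the uncertainty set $U$, and give $t$ the distribution $\nu$. Then $d^*(s,t)=\gamma\max_{p\in U}K_{d^*}(p,\nu)$. By~\eqref{eq:cost} and~\eqref{eq:flow},
\begin{equation}\label{eq:interval}
\big|d^*(s,t)-\gamma^2\lambda(1-\Phi/D)\big|\le\eta\gamma^2\lambda .
\end{equation}
Take $\beta_0=\gamma^2\lambda$ and $\beta=\gamma^2\lambda/D$. This case also works for $\eta=0$.

\emph{$L_\infty$-balls.} Let $\mu$ be uniform on the states $x_e$. Give $s$ the ball around $\mu$ of radius $(1/\alpha-1)/|E|$, and give $t$ the distribution $\nu$. As $\alpha\le1/2$, the ball allows each $x_e$ exactly the probabilities in $[0,1/(\alpha|E|)]$. In particular, it contains $U$.

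A point of the ball puts mass at most $n'/(\alpha|E|)$ on the $n'$ remaining states. Moving this mass back to the states $x_e$ yields a point of $U$. Repeat all edges equally often, which changes neither $\Phi$ nor $n'$, until $n'/(\alpha|E|)\le\eta\gamma\lambda$. Since $d^*\le1$, the bound in~\eqref{eq:interval} at most doubles.

\emph{$L_1$-balls.} Add an absorbing state $\top$ with reward $1$. Give $s$ the ball $\{p\mid\TV(p,\mu)\le1-\alpha\}$, and give $t$ the distribution $\nu'=\alpha\nu+(1-\alpha)\delta_{y_-}$. A distribution lies in the ball if and only if it shares mass at least $\alpha$ with $\mu$. Equivalently, it has the form $\alpha p+(1-\alpha)q$ with $p\in U$ and $q\in\cD(S)$.

We claim that $q=\delta_\top$ maximizes the distance to $\nu'$. The labels are plain, so all states $y_v$ have the same value $V\le\rho/(1-\gamma)$. A coupling with a point mass is unique, so
\[
d^*(\top,y_v)=1-(1-\gamma)V=:\Delta\qquad\text{for all }v\in W\cup\{-\}.
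\]
Here $\Delta\ge1-\rho\ge\max\{\rho,\gamma\}$. The states other than $s$ and $\top$ form a Markov chain with rewards in $[0,\rho]$, so their distances are at most $\rho$. Moreover, $d^*(s,y_v)\le\gamma$, since both states have reward $0$. Thus no state is farther from $y_v$ than $\top$ is. In a coupling of $\alpha p+(1-\alpha)\delta_\top$ with $\nu'$, we can therefore redistribute the mass of $\top$ according to $q$ without increasing the cost. This proves the claim.

In such a coupling, the mass at $\top$ always costs $(1-\alpha)\Delta$. Of the remaining mass $\alpha$, at most $\alpha F(p)$ can be put on pairs with $v\in e$, and this bound is attained. By~\eqref{eq:cost} and~\eqref{eq:flow},
\[
\big|d^*(s,t)-\gamma(1-\alpha)\Delta-\alpha\gamma^2\lambda(1-\Phi/D)\big|\le\alpha\eta\gamma^2\lambda .
\]
Take $\beta_0=\gamma(1-\alpha)\Delta+\alpha\gamma^2\lambda$ and $\beta=\alpha\gamma^2\lambda/D$.
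\end{proof}

\begin{theorem}\label{thm:npc}
For every fixed $\gamma$, Problem~\ref{prob:threshold} is $\NP$-complete for each of the four classes. This holds with one action and only one state whose uncertainty set is not a single distribution.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:np}. For hardness, we reduce from the question whether a graph $(W,E)$ has a clique of size $k$, where $3\le k\le|W|$. By adding isolated edges, we may assume that $\alpha=\binom k2/|E|\le1/2$. Let $D=2$, $\theta=1/|E|$ and $g=\theta/|W|$.

If there is a $k$-clique, then $\Phi\le kg$. Suppose there is none. A set $B$ with more than $k$ vertices contributes at least $(k+1)g$ to the minimum. Any other set contains fewer than $\binom k2$ edges, and contributes at least $1/\binom k2\ge2\theta\ge(k+1)g$. So $\Phi\ge(k+1)g$.

Apply Lemma~\ref{lem:hyper} with the labels of Lemma~\ref{lem:base} and $\eta=g/16$. The error term is at most $\beta g/4$. Hence there is a $k$-clique if and only if $d^*(s,t)\ge\beta_0-\beta(k+\frac12)g$. Interval MDPs are polytopic, so this covers all four classes.
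\end{proof}

Composing this reduction with itself shows that relative error is out of reach.

\begin{corollary}
For fixed $\gamma$ and $\varepsilon\in(0,1)$, it is $\NP$-hard to approximate $d^*(s,t)$ within a factor $2^{n^{1-\varepsilon}}$ in interval MDPs with one action.
\end{corollary}

\begin{proof}
Stack $T$ copies of the interval MDP from Theorem~\ref{thm:npc}, and write $N=|W|+2$. In each copy after the first, replace the absorbing state $a_i$ of Lemma~\ref{lem:base} by a state with reward $0$. This state moves to the previous copy's $s$ with probability $i/(2N)$, and to its $t$ otherwise.

If those two states are at distance $d$, then the states $a_i$ carry the same line metric as before, with $\gamma d$ in place of $\rho$. By~\eqref{eq:interval} with $\eta=0$, the new pair is at distance $d\gamma^4(1-\Phi/2)/N^2$. The known bounds on the final distance in the two cases thus differ by a factor of at least $(1+g/2)^T\geq 2^{gT/2}$. The number of states is $O(T(|W|+|E|))$. For a sufficiently large polynomial $T$, the factor exceeds $2^{2n^{1-\varepsilon}}$.
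\end{proof}

For the additive threshold, we need a constant gap in $\Phi$. Khot's quasi-random PCP provides one. We state it with the proof positions as vertices and the query tuples as edges.

\begin{theorem}[Khot~\cite{Kho06}]\label{thm:khot}
For every $\xi>0$ there are arbitrarily large constants $D$ with the following property. A randomized reduction maps a formula $\varphi$, in time $2^{O(|\varphi|^\xi)}$, to a hypergraph whose edges are $D$-tuples. Each coordinate of a random edge is uniformly distributed over $W$. With high probability:
\begin{itemize}
\item if $\varphi$ is satisfiable, some $B$ with $\vol(B)=1/2$ has $\ins(B)\ge(1-O(1/D))\,2^{1-D}$;
\item otherwise, every $B$ with $\vol(B)=1/2$ has $|\ins(B)-2^{-D}|\le2^{-20D}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:hard-interval}
Assume Hypothesis~H and fix $\gamma$. There is a $c>0$ such that no polynomial-time algorithm has error $c\gamma^{\log^* n}$ on interval MDPs, on $L_\infty$-RMDPs, or on $L_1$-RMDPs. This holds with one action and only one state whose uncertainty set is not a single distribution.
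\end{theorem}

\begin{proof}
Take $\xi$ from Hypothesis~H. Choose $D$ in Theorem~\ref{thm:khot} so large that its two cases give $\ins(B)\ge\frac32\,2^{-D}$ and $\ins(B)\le\frac98\,2^{-D}$, respectively. Put
\[
\alpha=\tfrac32\,2^{-D},\qquad\theta=\tfrac16,\qquad\tau=\frac{2^{-D}}{8D},\qquad\eta=\frac{\theta\tau}{8D}.
\]
If $\varphi$ is satisfiable, then $\Phi\le\theta/2$.

Suppose it is not, and let $\vol(B)\le1/2+\tau$. Choose $B'$ with $\vol(B')=1/2$ and $\vol(B\setminus B')\le\tau$. An edge inside $B$ either lies inside $B'$ or has a coordinate in $B\setminus B'$. By uniformity of the coordinates,
\[
\ins(B)\le\tfrac98\,2^{-D}+D\tau=\tfrac56\alpha .
\]
So $B$ contributes at least $1/6=\theta$ to the minimum. Every larger set contributes at least $\theta(1/2+\tau)$. Hence $\Phi\ge\theta/2+\theta\tau$.

Apply Lemma~\ref{lem:hyper} with the plain $(\lambda,\eta)$-labels of Lemma~\ref{lem:labels}. Here $\alpha$ and $\eta$ are constants and $1/\lambda=O(|W|)$, so the construction takes time $2^{O(|\varphi|^\xi)}$. Its error term is at most $\beta\theta\tau/4$. An estimate of $d^*(s,t)$ with error less than $\beta\theta\tau/4$ therefore decides whether $\varphi$ is satisfiable. Finally, $\beta\theta\tau/4=\Omega(\lambda)=\Omega(\gamma^{\log^* n})$. For small enough $c$, a polynomial-time algorithm with error $c\gamma^{\log^* n}$ would contradict Hypothesis~H.
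\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:together}

\begin{proof}
The algorithm in the second item is Theorem~\ref{thm:scheme}. For the first item, run it with $k=\lfloor(\log^* n-1-k_0)/h\rfloor$, or output $0$ if this is negative. Then $\tow(hk+k_0)\le n$, and the error is at most $\gamma^k=O(\gamma^{(\log^* n)/h})$.

The impossibility claim in the first item follows from Theorems~\ref{thm:hard-poly} and~\ref{thm:hard-interval}. For the second item, let $k$ be the least natural number with $\gamma^k\le c\gamma^{(\log^* n)/h}$. Then $hk\le\log^* n+O(1)$. If $k_0$ is large enough, $\tow(hk-k_0)\le n$. An algorithm with that running time would thus contradict the first item.
\end{proof}

\section{Conclusion}

We have determined, up to a constant factor, the accuracy to which the bisimulation metric of an $(s,a)$-rectangular RMDP can be computed in polynomial time, for a fixed discount factor and number of actions and under the stated complexity assumptions. The robust value is computable in polynomial time whether the polytopes are given by vertices or by halfspaces. For the metric, the representation is decisive. Vertex representations allow exact computation. Interval, $L_\infty$ and $L_1$ sets allow $\log^* n\pm O(1)$ digits in base $1/\gamma$, and general halfspace representations allow half as many.

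Our additive lower bound for the three special classes rests on Hypothesis~H, and we have not derived it from $\PT\ne\NP$. By Lemmas~\ref{lem:labels} and~\ref{lem:hyper}, it would suffice to show that $\Phi$ is $\NP$-hard to approximate within an additive constant, for some constants $D$, $\alpha$ and $\theta$. It would also be useful to find tractable classes beyond Theorem~\ref{thm:easy}, especially ones that contain tight confidence regions for learned transition probabilities.

\begin{thebibliography}{99}

\bibitem{BBLMTB21}
G.~Bacci, G.~Bacci, K.~G. Larsen, R.~Mardare, Q.~Tang, and F.~van Breugel.
Computing probabilistic bisimilarity distances for probabilistic automata.
\emph{Log. Methods Comput. Sci.}, 17(1), 2021.

\bibitem{BW06}
F.~van Breugel and J.~Worrell.
Approximating and computing behavioural distances in probabilistic transition systems.
\emph{Theor. Comput. Sci.}, 360:373--385, 2006.

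\bibitem{CdAMR08}
K.~Chatterjee, L.~de Alfaro, R.~Majumdar, and V.~Raman.
Algorithms for game metrics.
In \emph{FSTTCS}, pages 107--118, 2008.

\bibitem{CBW12}
D.~Chen, F.~van Breugel, and J.~Worrell.
On the complexity of computing probabilistic bisimilarity.
In \emph{FoSSaCS}, pages 437--451, 2012.

\bibitem{CGHKKKN05}
J.~Chuzhoy, S.~Guha, E.~Halperin, S.~Khanna, G.~Kortsarz, R.~Krauthgamer, and J.~Naor.
Asymmetric $k$-center is $\log^* n$-hard to approximate.
\emph{J. ACM}, 52(4):538--551, 2005.

\bibitem{dAMRS08}
L.~de Alfaro, R.~Majumdar, V.~Raman, and M.~Stoelinga.
Game refinement relations and metrics.
\emph{Log. Methods Comput. Sci.}, 4(3), 2008.

\bibitem{DFLL14}
B.~Delahaye, U.~Fahrenberg, K.~G. Larsen, and A.~Legay.
Refinement and difference for probabilistic automata.
\emph{Log. Methods Comput. Sci.}, 10(3), 2014.

\bibitem{DCPP06}
Y.~Deng, T.~Chothia, C.~Palamidessi, and J.~Pang.
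Metrics for action-labelled quantitative transition systems.
\emph{Electron. Notes Theor. Comput. Sci.}, 153(2):79--96, 2006.

\bibitem{Fea26}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
arXiv:2612.02217, 2026.

\bibitem{FPP04}
N.~Ferns, P.~Panangaden, and D.~Precup.
Metrics for finite Markov decision processes.
In \emph{UAI}, pages 162--169, 2004.

\bibitem{FG04}
M.~Frick and M.~Grohe.
The complexity of first-order and monadic second-order logic revisited.
\emph{Ann. Pure Appl. Logic}, 130:3--31, 2004.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{HHK14}
V.~Hashemi, H.~Hatefi, and J.~Kr\v{c}\'al.
Probabilistic bisimulations for PCTL model checking of interval MDPs.
In \emph{SynCoP}, 2014.

\bibitem{HHSSTW16}
V.~Hashemi, H.~Hermanns, L.~Song, K.~Subramani, A.~Turrini, and P.~Wojciechowski.
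Compositional bisimulation minimization for interval Markov decision processes.
In \emph{LATA}, 2016.

\bibitem{HTHHE17}
V.~Hashemi, A.~Turrini, E.~M. Hahn, H.~Hermanns, and K.~Elbassioni.
Polynomial-time alternating probabilistic bisimulation for interval MDPs.
In \emph{SETTA}, 2017.

\bibitem{Has01}
J.~H\aa stad.
Some optimal inapproximability results.
\emph{J. ACM}, 48(4):798--859, 2001.

\bibitem{Iye05}
G.~N. Iyengar.
Robust dynamic programming.
\emph{Math. Oper. Res.}, 30(2):257--280, 2005.

\bibitem{Kho06}
S.~Khot.
Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique.
\emph{SIAM J. Comput.}, 36(4):1025--1071, 2006.

\bibitem{Kon14}
S.~K\"onig.
Computational aspects of the Hausdorff distance in unbounded dimension.
\emph{J. Comput. Geom.}, 5(1), 2014.

\bibitem{NE05}
A.~Nilim and L.~El Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
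\emph{Oper. Res.}, 53(5):780--798, 2005.

\bibitem{NW94}
N.~Nisan and A.~Wigderson.
Hardness vs randomness.
\emph{J. Comput. Syst. Sci.}, 49(2):149--167, 1994.

\bibitem{SP26a}
M.~Suilen and G.~A. P\'erez.
On the complexity of robust Markov decision processes and bisimulation metrics.
arXiv:2604.26748, 2026.

\bibitem{SP26b}
M.~Suilen and G.~A. P\'erez.
The complete computational complexity of discounted robust Markov decision processes.
arXiv:2612.22698, 2026.

\bibitem{Top78}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Oper. Res.}, 26(2):305--321, 1978.

\end{thebibliography}

\end{document}
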